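\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{exm}{Example}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\begin{document}
\title[Limits of network inference with many regulators]{Sharp limits of network inference in Gaussian process dynamical models with many regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gene network inference method BINGO models expression data by a stochastic differential equation whose drift is a Gaussian process with squared exponential covariance. We determine how well any method can perform in this model when genes have many regulators. We consider $n$ genes with common, known hyperparameters, a random network without self-links whose mean in-degree $d$ satisfies $\log n\ll d\ll n$, and $N$ time series of fixed length, started from the equilibrium of the unregulated system. For every fixed sampling schedule and measurement noise level, exact recovery requires $N$ of order $d^6\log n$, and this many series suffice. For continuously observed trajectories the order is $d^3\log n$. For sampled data with $N$ of order $d^6$, we find the asymptotically optimal ROC curve, including its constant, and attain it with an explicit fourth-moment score. In contrast, learning the drift requires exponentially many series in $d$. So does learning the network when the data come from the Euler discretised model with a fixed step.
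\end{abstract}

\maketitle

\section{Introduction}

The transcription of a gene can depend jointly on many other genes, and a gene regulatory network (GRN) records which dependencies are present. Methods that assume no particular form for these dependencies are attractive, but each additional regulator adds a dimension to an unknown function. It is therefore natural to ask how the required amount of data grows with the number of regulators.

Aalto, Viitasaari, Ilmonen, Mombaerts and Gon\c{c}alves \cite{BINGO} based their method BINGO on a continuous-time Gaussian process dynamical model (GPDM). With the same hyperparameters for all genes, and after centring and scaling, the model is
\begin{equation}\label{eq:sde}
dx_i=\big(-ax_i+g_i(x)\big)dt+dw_i,\qquad i=1,\dots,n.
\end{equation}
Here $w$ is a standard Brownian motion, and the $g_i$ are independent centred Gaussian processes with covariances
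\begin{equation}\label{eq:cov}
k_i(x,z)=\gamma\exp\Big(-\beta\sum_{j\in S_i}(x_j-z_j)^2\Big).
\end{equation}
The set $S_i$ consists of the regulators of gene $i$. We write $S_{i,j}=1$, or $j\to i$, if $j\in S_i$, and $S_{i,j}=0$ otherwise. A time series consists of the measurements
\begin{equation}\label{eq:meas}
Y_{i,k}=x_i(t_k)+v_{i,k},\qquad 0=t_0<\dots<t_m=T,
\end{equation}
with independent errors $v_{i,k}\sim\mathcal N(0,r)$. In \cite{BINGO}, performance is assessed empirically, in particular by the area under the receiver operating characteristic curve (AUROC). The method copes well with sparse sampling, and high in-degree is suggested as a possible reason for a weaker result on one benchmark network.

There is an evident reason to expect trouble when the in-degree $d$ is large. The covariance \eqref{eq:cov} between any two measured states is then exponentially small in $d$, so the value of $g_i$ at one says almost nothing about its value at another. In this article, we show that the network can nevertheless be learned from polynomially many series, and we find the exact polynomial. The setting, stated in Assumption~\ref{ass}, has known hyperparameters, no self-links, $\log n\ll d\ll n$, and $N$ series started from the equilibrium of the unregulated system.
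\begin{itemize}
\item Exact recovery from the measurements \eqref{eq:meas} has sample complexity $N\asymp d^6\log n$. From whole trajectories it has sample complexity $N\asymp d^3\log n$ (Theorem~\ref{thm:exact}).
\item For $N\asymp d^6$, the largest expected AUROC obtainable from \eqref{eq:meas} is
\[
\Phi\Big(\sqrt{N\cI/(2d^6)}\Big)+o(1),
\]
where $\Phi$ is the standard normal distribution function and $\cI$ is an explicit constant. We also find the entire optimal ROC curve (Theorem~\ref{thm:roc}).
\item Predicting $g_i$ at a new state requires $e^{cd}$ series. The same holds for network inference if the data are generated by the Euler scheme with a fixed step (Theorem~\ref{thm:exp}).
\end{itemize}

The mechanism is as follows. Process noise in the regulators makes $g_i(x(t))$ decorrelate in time of order $1/d$. As in Taylor's theory of turbulent diffusion \cite{Taylor}, such a force acts as additional noise on gene $i$. If a regulator is seen to move with mean velocity $\dot y$, the decorrelation is slightly faster, and the intensity of this noise changes by
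\[
-\gamma\beta\dot y^2\int_{\mathbb R}s^2e^{-\beta d|s|}ds=-\frac{4\gamma\dot y^2}{\beta^2d^3}.
\]
Detecting this change takes of order $d^6$ series. We prove that the effect survives in a network full of feedback loops and common regulators, and that the measurements contain no stronger evidence for a link.

The closest earlier limits for network inference concern parametric models. Bento, Ibrahimi and Montanari \cite{BIM,BI} gave lower bounds for learning continuously observed diffusions. For sparse linear drifts, under an irrepresentability condition, their upper bound is polynomial in the in-degree and matches the lower bound in its dependence on $n$. Kang and Hajek \cite{KH} bounded the ROC curve for linear discrete-time random networks, leaving a gap to the algorithms they tested. Like them, we use side information in the lower bound. In nonparametric regression with independent inputs, Jiang and Tokdar \cite{JT} proved consistency of variable selection with Gaussian process priors. Comminges and Dalalyan \cite{CD} showed that the worst-case sample size there is exponential in the number of relevant variables. The idea that dynamics can remove such barriers appears in learning Boolean functions from random walks \cite{BMOS} and Markov random fields from Glauber dynamics \cite{GMM}. Those works observe individual updates, whereas \eqref{eq:meas} does not resolve the motion on the relevant time scale $1/d$. We know of no earlier matching bounds in the in-degree for GPDMs.

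Section~\ref{sec:model} fixes the setting. Section~\ref{sec:dist} develops estimates for the distribution of the trajectory, and Section~\ref{sec:link} uses them to compute the effect of one link. The main theorems are proved in Section~\ref{sec:main} and the exponential lower bounds in Section~\ref{sec:exp}. Section~\ref{sec:disc} discusses their scope.

\section{Gaussian process dynamical models with many regulators}\label{sec:model}

The following assumption is in force throughout.

\begin{assu}\label{ass}
The numbers $a,\beta,\gamma>0$, $r\ge0$, $m\ge1$ and the times $t_k$ are fixed and known. As $n\to\infty$, the known number $d=d(n)$ satisfies $\log n=o(d)$ and $d=o(n)$. We have $S_{i,i}=0$, and the other entries of $S$ are independent and equal to one with probability $d/(n-1)$. The $N$ series share $S$ and $g$. They have independent process and measurement noises, and independent initial states $x(0)\sim\mathcal N(0,I/(2a))$.
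\end{assu}

This is the independent-link prior of \cite{BINGO}, without self-links. Since $g$ is almost surely smooth and of sublinear growth, \eqref{eq:sde} has a unique global solution.

Put $\varepsilon=(d^{-1}\log n)^{1/3}$, so that $d^{-1/3}\le\varepsilon\to0$. A network without self-links is \emph{typical} if all in-degrees are within $\varepsilon d$ of $d$ and all out-degrees are at most $2d$. It is \emph{regular} if the same holds with $2\varepsilon$ in place of $\varepsilon$. By Chernoff's bound, $S$ is typical with probability tending to one. All estimates below hold for large $n$, uniformly over regular networks. The constants $c,C>0$ depend only on the fixed parameters and may change from line to line.

Let $\mu$ be the law of one series $(x,v)$ when $g=0$. Under $\mu$, the genes $(x_i,v_i)$ are independent and each $x_i$ is a stationary Ornstein--Uhlenbeck process. The processes
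\[
u_i(t)=x_i(t)-x_i(0)+a\int_0^tx_i(s)ds
\]
are then independent Brownian motions. Let $\Sigma$ be the covariance of $Y_i=(Y_{i,k})_{k=0}^m$ under $\mu$, and put $Z_i=\Sigma^{-1/2}Y_i$. Define
\begin{gather*}
h(t)=\Ex_\mu[x_i(t)Z_i]=\Sigma^{-1/2}\Big(\frac{e^{-a|t-t_k|}}{2a}\Big)_{k=0}^m,\\
\psi=\dot h,\qquad \phi=\dot h+ah=\Sigma^{-1/2}\big(1_{\{t<t_k\}}e^{-a(t_k-t)}\big)_{k=0}^m.
\end{gather*}
Both $\phi$ and $\psi$ are piecewise Lipschitz, and $Z_i-\int\phi\,du_i$ is a linear function of $x_i(0)$ and $v_i$. The signature of a link $j\to i$ will be $\Psi(Z_i,Z_j)$, where
\[
\Psi(z,z')=-\frac{2\gamma}{\beta^2}\int_0^T\big(\ip{\phi,z}^2-|\phi|^2\big)\big(\ip{\psi,z'}^2-|\psi|^2\big)dt.
\]
Its variance under $\mu$ is
\begin{equation}\label{eq:I}
\cI=\frac{16\gamma^2}{\beta^4}\int_0^T\!\!\int_0^T\ip{\phi(s),\phi(t)}^2\ip{\psi(s),\psi(t)}^2\,ds\,dt>0.
\end{equation}

\begin{exm}\label{ex}
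Let $r=0$ and $t_k=k\Delta$. Then $\ip{\phi(s),\phi(t)}$ vanishes unless $s$ and $t$ lie in the same sampling interval. In that case both inner products in \eqref{eq:I} equal $\Delta^{-1}(1+O(\Delta))$. Hence $\cI=16\gamma^2T\beta^{-4}\Delta^{-3}(1+O(\Delta))$.
\end{exm}

\section{Probability distribution of the trajectory}\label{sec:dist}

\subsection{The likelihood}

We identify kernels on $[0,T]^2$ with operators on $L^2[0,T]$, and write $\rho=|t-s|$ and $\delta y=y(t)-y(s)$. A dot denotes the pointwise product of kernels. Let $J_l$ be the double Wiener--It\^o integral with respect to $u_l$.

We use a classical formula \cite{Shepp,Kailath}. Let $K$ be a continuous symmetric kernel with $I+K$ positive definite, and put $G=(I+K)^{-1}$. The centred Gaussian law under which $\dot u_l$ has covariance $I+K$ has the following log-density with respect to Wiener measure:
\begin{align}
\ell_l(K)&=\tfrac12J_l(KG)+\tfrac12\tr\big(KG-\log(I+K)\big)\label{eq:ell}\\
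&=\int_0^T\hat g_l\,du_l-\frac12\int_0^T\hat g_l^2\,dt,\qquad \hat g_l(t)=\int_0^tH(t,s)du_l(s).\label{eq:filter}
\end{align}
Here $H(t,\cdot)=(I+K^t)^{-1}K(t,\cdot)$, and $K^t$ is the compression of $K$ to $L^2[0,t]$.

Let $P_S$ be the law of one series with $g$ integrated out. Under $\mu$, the process $u_l$ is independent of the regulators of $l$. Girsanov's theorem and integration over each $g_l$ therefore give
\begin{equation}\label{eq:W}
\frac{dP_S}{d\mu}=e^W,\qquad W=\sum_{l=1}^n\ell_l(K_l),\qquad K_l(s,t)=k_l(x(s),x(t)).
\end{equation}
This is the continuous-time form of the distribution derived in \cite[Section~3]{BINGO}. From now on, $\hat g_l$ is formed with $K=K_l$. It is adapted, so the processes $B_l=u_l-\int_0^\cdot\hat g_l\,dt$ are independent Brownian motions under $P_S$.

Suppose that $K$ is positive semidefinite and bounded by $\gamma$. Differentiating \eqref{eq:ell} in $K$ and using $\|G\|\le1$ gives
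\begin{equation}\label{eq:der}
\begin{gathered}
\ell_l'(K)[A]=\tfrac12J_l(GAG)-\tfrac12\tr(KGAG),\\
\ell_l^{(k)}(K)[A_1,\dots,A_k]=J_l(B)+b,\qquad \|B\|_\HS+|b|\le C_k\prod_{j=1}^k\|A_j\|_\HS,
\end{gathered}
\end{equation}
where $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. If $\dot u_l$ has covariance $I+K'$, then
\begin{equation}\label{eq:mean}
\Ex\,\ell_l'(K)[A]=\tfrac12\tr\big((K'-K)GAG\big).
\end{equation}
If $K'=K$, the covariance of $\ell_l'(K)[A]$ and $\ell_l'(K)[A']$ is $\frac12\tr(GAGA')$. We also recall that for deterministic $B$,
\begin{equation}\label{eq:chaos}
\mu(|J_l(B)|>s)\le2\exp\big(-c\min\{s^2/\|B\|_\HS^2,\ s/\|B\|\}\big).
\end{equation}

\subsection{Comparison with independent genes}

We next show that $P_S$ is comparable to $\mu$ on any set of $O(d)$ genes. A random variable is called \emph{local} if it depends on $O(d)$ genes.

\begin{lma}\label{lma:sep}
There is a constant $C_0$ such that, for each $l$, with $\mu$-probability at least $1-e^{-cd}$,
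\[
\int_0^T\hat g_l^2\,dt<C_0/d.
\]
For two independent series $x,x'$ with law $\mu$, we have $\sup_{s,t}k_l(x(s),x'(t))\le e^{-cd}$ with probability at least $1-e^{-cd}$.
\end{lma}

\begin{proof}
Under $\mu$, the increments $\delta x_j$ are independent with variance $(1-e^{-a\rho})/a\ge c\rho$. Take a time grid of mesh $d^{-4}$. By the chi-square tail bound, outside an event of probability $e^{-cd}$ we have $\sum_{j\in S_l}(\delta x_j)^2\ge cd\rho$ for all pairs of grid points. Outside another such event, no regulator moves by more than $1/d$ between neighbouring grid points. The inequality then extends to all $\rho\ge1/d$, so that
\[
K_l(s,t)\le\chi(t-s),\qquad \chi(s)=Ce^{-cd|s|}.
\]
The same argument proves the second claim, since $x_j(s)-x_j'(t)$ has variance $1/a$.

The Neumann series gives $|H(t,s)|\le\sum_{k\ge1}\chi^{*k}(t-s)$. This function is bounded by $C$ and has integral at most $C/d$. Thus $\|H\|\le C/d$ and $\|H\|_\HS^2\le C/d$. Conditionally on the regulators, Gaussian concentration yields $\|\hat g_l\|_2\le\|H\|_\HS+\sqrt d\,\|H\|$ with probability at least $1-e^{-d/2}$.
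\end{proof}

\begin{lma}\label{lma:transfer}
Let $S$ be regular. There is a probability measure $\bar P_S$ that agrees with $P_S$ on an event of probability at least $1-e^{-cd}$, and whose marginal on any $k$ genes has a density of $L^2(\mu)$-norm at most $e^{C_0k/(2d)}$. Moreover, if $U$ is local and $\mu(|U|>s)\le Ce^{-c\sqrt s}$ for all $s$, then
\[
\|U\|_{L^p(P_S)}\le C\|U\|_{L^{2p}(\mu)}+C_pe^{-c_pd},\qquad p\ge1.
\]
\end{lma}

\begin{proof}
Stop the exponential martingale associated with \eqref{eq:filter} when $\int_0^t\hat g_l^2$ reaches $C_0/d$, and call its final value $\mathcal E_l$. Let $\bar P_S$ have density $\prod_l\mathcal E_l$. Fix a set $\Gamma$ of $k$ genes. Under the measure with density $\prod_{l\notin\Gamma}\mathcal E_l$, Girsanov's theorem shows that these genes have the same law as under $\mu$. Under that measure, $\prod_{l\in\Gamma}\mathcal E_l$ is the stochastic exponential of a martingale with quadratic variation at most $C_0k/d$. Its second moment is therefore at most $e^{C_0k/d}$, which proves the bound on the marginal.

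The event $\{\int_0^T\hat g_l^2\ge C_0/d\}$ is local. By Lemma~\ref{lma:sep} and the Cauchy--Schwarz inequality, the union of these events has $\bar P_S$-probability at most $Cne^{-cd}\le e^{-c'd}$. Outside the union, the densities of $\bar P_S$ and $P_S$ agree. There we bound the $p$th moment of $U$ by Cauchy--Schwarz and the marginal bound. On the union we use Cauchy--Schwarz and $\|U\|_{L^{2p}(P_S)}\le C_pd^6$, which is proved in Appendix~\ref{app}.
\end{proof}

In particular, under $P_S$ any fixed number of the vectors $Z_i$ converge to independent standard normal vectors, with convergence of all moments.

We write $U=\cO(\eta)$ if $\|U\|_{L^p}\le C_p\eta$ for every finite $p$. Each local variable whose bound we transfer is of one of two types. Either it is bounded by a polynomial of degree four in a few of the $Z_i$, or, given the other genes, it is a polynomial of degree at most two in one $u_l$ with bounded second moment. Both types satisfy the tail condition of Lemma~\ref{lma:transfer}. Thus \emph{a local bound of polynomial size proved under $\mu$ holds under $P_S$ for every regular $S$}.

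\begin{lma}\label{lma:indep}
If $S$ is regular and $N\le d^7$, the joint law of the $N$ series is within $o(1)$ of $P_S^{\otimes N}$ in total variation.
\end{lma}

\begin{proof}
The joint density is given by \eqref{eq:ell} and \eqref{eq:W} on $L^2([0,T];\mathbb R^N)$. The density of $P_S^{\otimes N}$ is obtained by deleting the off-diagonal blocks of each kernel. By Lemmas~\ref{lma:sep} and~\ref{lma:transfer}, all these blocks are bounded by $e^{-c_1d}$, for some $c_1>0$, with $\bar P_S^{\otimes N}$-probability $1-o(1)$.

When the blocks for gene $l$ satisfy this bound, deleting them changes $\ell_l$ by $J_l(B)+b$ with $\|B\|_\HS+|b|\le CN^2e^{-c_1d}$. By \eqref{eq:chaos}, the event that the blocks satisfy the bound but the change exceeds $e^{-c_1d/2}$ has $\mu^{\otimes N}$-probability at most $\exp(-e^{c_1d/4})$. This event involves $O(d)$ genes in each series. Its $\bar P_S^{\otimes N}$-probability is thus at most $C^N\exp(-\frac12e^{c_1d/4})$. Summing over $l$ shows that the log-likelihood ratio tends to zero in probability under $\bar P_S^{\otimes N}$, and hence under $P_S^{\otimes N}$. The claim follows.
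\end{proof}

\subsection{Kernel estimates}

A symmetric local random kernel $A$, bounded by a constant, has \emph{order} $\nu$ if
\[
\|A(s,t)\|_{L^p(\mu)}\le C_p\rho^\nu e^{-c_pd\rho}\quad\text{for all }p.
\]
Minkowski's inequality then gives
\begin{equation}\label{eq:order}
\|A\|_\HS=\cO(d^{-\nu-1/2}),\qquad \|Af\|_2=\cO(d^{-\nu-1})\quad\text{if }|f|\le C,
\end{equation}
also for random $f$. If neither $A$ nor the local kernel $K$ involves gene $l$, then \eqref{eq:der} and \eqref{eq:chaos} give $\ell_l'(K)[A]=\cO(d^{-\nu-1/2})$. Higher derivatives are bounded by the corresponding products.

The Laplace transform of the chi-square distribution shows that $K_l$ has order $0$. Pointwise multiplication by
\[
\zeta_j=e^{-\beta(\delta x_j)^2}-1
\]
raises the order by one. Put $\bar K=\gamma e^{-\beta d\rho}$. Under $\mu$ we have $\sum_{j\in S_l}(\delta x_j)^2=d\rho+\cO(\varepsilon d\rho+d\rho^2)$. Together with $|e^{-y}-e^{-z}|\le|y-z|(e^{-y}+e^{-z})$, this yields
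\begin{equation}\label{eq:Kbar}
\|K_l(s,t)-\bar K(s,t)\|_{L^p(\mu)}\le C_p\varepsilon e^{-c_pd\rho}.
\end{equation}
If $f$, $f'$ and the derivative of a Lipschitz function $y$ are piecewise Lipschitz, then
\begin{equation}\label{eq:laplace}
\iint f(s)f'(t)(\delta y)^2\bar K\,ds\,dt=\frac{4\gamma}{\beta^3d^3}\int_0^Tff'\dot y^2dt+O(d^{-4}).
\end{equation}
The next two lemmas each gain a factor $d^{-1/2}$ over the triangle inequality.

\begin{lma}\label{lma:avg}
Let $f$ be a bounded deterministic function on $[0,T]^2$. Then $\iint fK_l$ is a constant plus $\cO(d^{-2})$. If $j,j'\notin S_l$, then
\[
\iint fK_l\cdot(\zeta_{j'}-\zeta_j)=\cO(d^{-5/2}).
\]
\end{lma}

\begin{proof}
We work under $\mu$. Solving the Ornstein--Uhlenbeck equation gives
\begin{equation}\label{eq:e}
\delta x_j=O(\rho)\,x_j(0)+\int e_{s,t}\,du_j,\qquad |e_{s,t}|\le1_{[s\wedge t,s\vee t]}+C\rho,
\end{equation}
with deterministic coefficients. The derivative of either integrand with respect to $\delta x_j$ is bounded by a kernel of order $1/2$. Hence the Malliavin derivative of either integral with respect to $u_j$, at time $t'$, has $L^p$-norm at most
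\[
C_p\iint\rho^{1/2}e^{-c_pd\rho}\big(1_{[s\wedge t,s\vee t]}(t')+\rho\big)ds\,dt\le C_pd^{-5/2}.
\]
The same bound holds for the derivative in $x_j(0)$. Now use the Gaussian Poincar\'e inequality $\|U-\Ex U\|_p\le C_p\|\,|\nabla U|\,\|_p$ \cite{Pisier}. For the first claim, apply it to the $O(d)$ regulators. For the second, apply it to genes $j,j'$ conditionally on the others. The conditional mean is zero by symmetry.
\end{proof}

\begin{lma}\label{lma:mart}
For each $l$ in a set of $O(d)$ genes, let $A_l$ be a continuous kernel of order $\nu$ that does not involve gene $l$. Suppose that $A_l(s,t)$ is determined by the trajectory up to time $s\vee t$. Then, under $P_S$, the variables $\ell_l'(K_l)[A_l]$ are centred and orthogonal, and their sum is $\cO(d^{-\nu})$.
\end{lma}

\begin{proof}
Differentiating \eqref{eq:filter} gives $\ell_l'(K_l)[A_l]=\int\hat g_l'\,dB_l$. Here $\hat g_l'(t)=\int_0^tH'(t,s)du_l(s)$ is adapted, and with $G^t=(I+K_l^t)^{-1}$,
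\[
H'(t,\cdot)=G^tA_l(t,\cdot)-G^tA_l^tG^tK_l(t,\cdot).
\]
Thus $\|H'\|_\HS\le C\|A_l\|_\HS$, and the local variable $\int(\hat g_l')^2dt$ is $\cO(d^{-2\nu-1})$. The claims follow from the independence of the $B_l$ and the Burkholder--Davis--Gundy inequality.
\end{proof}

\section{The effect of a single link}\label{sec:link}

\subsection{Fourth moments}

\begin{prop}\label{prop:cov}
Let $S$ be regular and $i\ne j$. Under $P_S$, uniformly for bounded $\theta,\theta'\in\mathbb R^{m+1}$,
\begin{multline*}
\Cov\big(\ip{\theta,Z_i}^2,\ip{\theta',Z_j}^2\big)\\
=-\frac{8\gamma}{\beta^2d^3}\int_0^T\Big(S_{i,j}\ip{\theta,\phi}^2\ip{\theta',\psi}^2+S_{j,i}\ip{\theta,\psi}^2\ip{\theta',\phi}^2\Big)dt+O(\varepsilon d^{-3}).
\end{multline*}
\end{prop}

\begin{proof}
\emph{Step 1: an exact expansion.} Put $\xi=\ip{\theta,Z_i}$ and $\xi'=\ip{\theta',Z_j}$. Changing the sign of one gene preserves both $\mu$ and $W$. Hence $\xi$, $\xi'$ and $\xi\xi'$ are centred, and the required covariance is the joint cumulant of $\xi,\xi,\xi',\xi'$.

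Let $y=\ip{\theta',h}$. Let $W_{\lambda,\lambda'}$ be the value of $W$ after adding $\lambda\ip{\theta,h}$ to $x_i$ and $\lambda'y$ to $x_j$. By the Cameron--Martin formula,
\[
\Ex_{P_S}e^{\lambda\xi+\lambda'\xi'}=e^{(\lambda^2|\theta|^2+\lambda'^2|\theta'|^2)/2}\,\Ex_{P_S}e^{W_{\lambda,\lambda'}-W}.
\]
For fixed $n$, the map $(\lambda,\lambda')\mapsto W_{\lambda,\lambda'}$ is smooth in every $L^p(\mu)$. By Appendix~\ref{app}, Cameron--Martin and H\"older's inequality, its exponential is locally bounded in $L^{1+\eta}(\mu)$ for some $\eta>0$. We may therefore differentiate under the expectation. Write $D_i,D_j$ for the derivatives in $\lambda,\lambda'$ at zero. Taking logarithms gives
\begin{equation}\label{eq:cum}
\Cov(\xi^2,\xi'^2)=\sum_\pi\operatorname{cum}(D_BW:B\in\pi),
\end{equation}
where $\pi$ runs over the partitions of the four derivatives $D_i,D_i,D_j,D_j$ into blocks $B$.

\emph{Step 2: the other genes.} If $j\in S_l$, then
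\begin{equation}\label{eq:DK}
D_jK_l=-2\beta\,\delta x_j\,\delta y\cdot K_l,\qquad D_j^2K_l=\big(4\beta^2(\delta x_j)^2-2\beta\big)(\delta y)^2\cdot K_l.
\end{equation}
Otherwise these derivatives vanish. Consequently $D_i^kD_j^{k'}K_l$ has order $\nu_k+\nu_{k'}$, where $(\nu_0,\nu_1,\nu_2)=(0,\frac32,2)$. At most $4d$ genes are regulated by $i$ or $j$, so the chain rule and \eqref{eq:der} give
\[
D_i^kD_j^{k'}\sum_{l\ne i,j}\ell_l(K_l)=\cO(d^{1/2-\nu_k-\nu_{k'}}),\qquad (k,k')\ne(0,0).
\]
For $(k,k')=(2,0)$, each summand equals $\ell_l'(K_l)[D_i^2K_l]+\cO(d^{-4})$. Lemma~\ref{lma:mart} then improves the bound to $\cO(d^{-2})$. The same applies to $(0,2)$.

\emph{Step 3: genes $i$ and $j$.} Put $f=\ip{\theta,\phi}$, $K=K_i$ and $\widetilde K=KG=I-G$. Shifting gene $i$ turns $\ell_i(K)$ into
\[
\ell_i(K)+\lambda\int\widetilde Kf\,du_i+\frac{\lambda^2}2\ip{f,\widetilde Kf},
\]
and shifting gene $j$ changes only $K$. We have
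\[
D_j\widetilde K=G(D_jK)G,\qquad D_j^2\widetilde K=G(D_j^2K)G-2G(D_jK)G(D_jK)G.
\]
The function $Gf=f-KGf$ is bounded by a constant. By \eqref{eq:order}, the $L^2$-norms of $\widetilde Kf$, $D_j\widetilde Kf$ and $D_j^2\widetilde Kf$ are $\cO(d^{-1})$, $\cO(d^{-5/2})$ and $\cO(d^{-3})$, respectively. As in Step~2, $D_j\ell_i=\cO(d^{-2})$ and $D_j^2\ell_i=\cO(d^{-5/2})$. Furthermore,
\[
D_i^2\ell_i=\ip{f,Kf}-\ip{Kf,GKf}
\]
is a constant plus $\cO(d^{-2})$ by Lemma~\ref{lma:avg}. Finally, \eqref{eq:DK}, \eqref{eq:Kbar} and \eqref{eq:laplace} give
\[
D_i^2D_j^2\ell_i=\ip{f,(D_j^2K)f}+\cO(d^{-4})=-\frac{8\gamma S_{i,j}}{\beta^2d^3}\int_0^Tf^2\dot y^2dt+\cO(\varepsilon d^{-3}).
\]
The term $\ell_j$ is treated symmetrically.

\emph{Step 4: collecting terms.} The first derivatives of $W$ are $\cO(d^{-1})$. The pure second derivatives are constants plus $\cO(d^{-2})$, and all mixed derivatives are $\cO(d^{-5/2})$. Constants do not affect cumulants of order at least two. A partition in \eqref{eq:cum} with several blocks therefore contributes $O(d^{-7/2})$ if it has a mixed block, and $O(d^{-4})$ otherwise. The remaining term $\Ex D_i^2D_j^2W$ has the stated value by Steps~2 and~3.
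\end{proof}

\subsection{Removing the outgoing links of a few genes}\label{sec:cavity}

To control all the information in the data, we use the idea of the cavity method \cite{MPV}. Let $S$ be typical and let $\Gamma$ be a set of at most three genes. Deleting all links that start in $\Gamma$ gives a regular network. Denote its law by $Q$ and its kernels by $K_l^\circ$. Let $\omega$ be the collection of genes outside $\Gamma$, and write $\sigma_l[A]=\ell_l'(K_l^\circ)[A]$. By \eqref{eq:W}, under $Q$ and given $\omega$, the genes $k\in\Gamma$ are independent and Gaussian, and $\dot u_k$ has covariance $I+K_k^\circ$.

The difference $K_l-K_l^\circ$ equals $\sum_{k\in S_l\cap\Gamma}K_l^\circ\cdot\zeta_k$ plus a kernel of order two. Also
\[
\ell_l(K_l)-\ell_l(K_l^\circ)=\sigma_l[K_l-K_l^\circ]+\cO(d^{-3}),
\]
and only $O(d)$ of these differences are non-zero. Lemma~\ref{lma:mart} gives, under $Q$,
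\begin{equation}\label{eq:V}
\begin{aligned}
V&:=\sum_{l\notin\Gamma}\big(\ell_l(K_l)-\ell_l(K_l^\circ)\big)=\sum_{k\in\Gamma}V_k+\cO(d^{-2}),\\
V_k&:=\sum_{l\notin\Gamma}S_{l,k}\,\sigma_l[K_l^\circ\cdot\zeta_k]=\cO(d^{-1}).
\end{aligned}
\end{equation}
The variable $V_k$ depends only on $\omega$ and gene $k$.

Likelihood ratios need not have high moments, so some care is needed in expanding them. Call a variable \emph{negligible} if its $L^1(Q)$-norm decays faster than every power of $d$. Write $\tO(\eta)$ for $\cO(\eta)$ plus a negligible variable. This notation is preserved by conditional expectations.

Suppose that $e^X$ is the density with respect to $Q$, on some $\sigma$-algebra, of the law of a regular network. Let $U$ and $X'$ be measurable for that $\sigma$-algebra, with $U=\cO(1)$ and $X'=\cO(d^{-1/2})$ under that law. Then $e^XU1_{\{|X'|>1\}}$ is negligible, by the Markov and Cauchy--Schwarz inequalities. All exponents below, and also the $V_k$, are sums of $O(d)$ local terms of size $\cO(d^{-3/2})$. They are thus $\cO(d^{-1/2})$ under every regular law. Up to negligible errors, we may therefore expand these densities as though their exponents were bounded by one.

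\subsection{The likelihood ratio}

Two typical networks $S,S'$ differ by a \emph{simple swap} if $S'$ is obtained by replacing a link $j\to i$ with $j'\to i$, and there are no other links among $i,j,j'$.

\begin{prop}\label{prop:LR}
Let $S,S'$ differ by a simple swap, and let $L$ be the likelihood ratio of $P_{S'}$ to $P_S$ for the measurements of all $n$ genes in one series. There is an event $\Omega_1$, determined by these measurements, on which $|L-1|\le\frac12$ and, under $P_S$,
\[
L=1+d^{-3}\big(\Psi(Z_i,Z_{j'})-\Psi(Z_i,Z_j)\big)+\cO(\varepsilon d^{-3}).
\]
Under both laws, the probability of $\Omega_1^c$ decays faster than every power of $d$.
\end{prop}

\begin{proof}
Take $\Gamma=\{i,j,j'\}$. The densities of $P_S$ and $P_{S'}$ with respect to $Q$ are $e^{V+R}$ and $e^{V+R'}$, where
\[
R=\ell_i\big(K_i^\circ\cdot(1+\zeta_j)\big)-\ell_i(K_i^\circ)=\sigma_i[K_i^\circ\cdot\zeta_j]+\cO(d^{-3})=\cO(d^{-3/2}),
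\]
and $R'$ is defined with $j'$ in place of $j$. Put $F=e^{R'}-e^R$ and $A=K_i^\circ\cdot(\zeta_{j'}-\zeta_j)$. By \eqref{eq:V}, the difference of the densities is
\begin{equation}\label{eq:diff}
Fe^V=F(1+V_j+V_{j'})+\sigma_i[A]V_i+\tO(d^{-7/2}).
\end{equation}
Let $\mathcal G$ be generated by $\omega,Z_i,Z_j,Z_{j'}$. Under $Q$, the three genes remain independent given $\mathcal G$.

\emph{Step 1: averaging over genes $j$ and $j'$.} Define
\[
\mathsf C(K)=I+\iint\phi(s)\phi(t)^\top K(s,t)\,ds\,dt.
\]
Under $Q$ and given $\omega$, the pair $(Z_j,\delta x_j)$ is centred Gaussian. By \eqref{eq:e} and \eqref{eq:Kbar},
\begin{align*}
\Var(Z_j\mid\omega)&=\mathsf C(K_j^\circ)=I+\cO(d^{-1}),\\
\Cov(Z_j,\delta x_j\mid\omega)&=\delta h+\textstyle\int e_{s,t}K_j^\circ\phi=\delta h+\cO(\rho/d),\\
\Var(\delta x_j\mid\omega)&=\Var_\mu(\delta x_j)+\ip{e_{s,t},\bar Ke_{s,t}}+\cO(\varepsilon\rho^2).
\end{align*}
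These are explicit local functions, and the bounds at fixed $(s,t)$ in this step refer to $L^p(\mu)$. Note that $\mathsf C(K_j^\circ)\ge I$. Given $\mathcal G$, the increment $\delta x_j$ is thus Gaussian with mean $\mathsf m_j=\ip{\delta h,Z_j}+\cO(\rho/d)$ and variance $\mathsf v_j\le C\rho$. Moreover, $\mathsf v_j-\mathsf v_{j'}=\cO(\varepsilon\rho^2)$. Now
\[
\Ex_Q[1+\zeta_j\mid\mathcal G]=\frac{e^{-\beta\mathsf m_j^2/(1+2\beta\mathsf v_j)}}{\sqrt{1+2\beta\mathsf v_j}}=\frac1{\sqrt{1+2\beta\mathsf v_j}}-\beta\mathsf m_j^2+\cO(\rho^3).
\]
It follows that $\bar A:=\Ex_Q[A\mid\mathcal G]$ satisfies
\begin{equation}\label{eq:Abar}
\bar A=-\beta K_i^\circ\cdot\big(\ip{\delta h,Z_{j'}}^2-\ip{\delta h,Z_j}^2+\cO(\varepsilon\rho^2+\rho^3)\big).
\end{equation}
In particular, $\bar A$ has order two and does not involve gene $i$. By linearity of $\sigma_i$ and conditional independence,
\[
\Ex_Q\big[\sigma_i[A]V_i\mid\mathcal G\big]=\Ex_Q\big[\sigma_i[\bar A]V_i\mid\mathcal G\big]=\cO(d^{-7/2}).
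\]

\emph{Step 2: averaging over gene $i$.} Let $\mathcal G'$ be generated by $\mathcal G$ and the genes $j,j'$. Then $\Ex_Q[e^R\mid\mathcal G']$ is the ratio, at $Z_i$, of the centred normal densities with covariances $\mathsf C(K_i)$ and $\mathsf C=\mathsf C(K_i^\circ)$. These matrices are at least $I$ and differ by $\cO(d^{-2})$. The same holds for $R'$. Expanding both ratios gives
\[
\Ex_Q\big[F(1+V_j+V_{j'})\mid\mathcal G'\big]=\tfrac12\tr(\Theta\,\Xi)(1+V_j+V_{j'})+\tO(d^{-4}),
\]
where
\begin{gather*}
\Theta=\mathsf C^{-1}Z_iZ_i^\top\mathsf C^{-1}-\mathsf C^{-1}=Z_iZ_i^\top-I+\cO(d^{-1}),\\
\Xi=\iint\phi(s)\phi(t)^\top A(s,t)\,ds\,dt.
\end{gather*}
By Lemma~\ref{lma:avg}, $\Xi=\cO(d^{-5/2})$, so $V_j$ and $V_{j'}$ contribute $\cO(d^{-7/2})$. Conditioning on $\mathcal G$ replaces $A$ with $\bar A$ in the remaining term. From \eqref{eq:diff}, \eqref{eq:Abar}, \eqref{eq:Kbar} and \eqref{eq:laplace} we obtain
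\begin{equation}\label{eq:final}
\Ex_Q[Fe^V\mid\mathcal G]=d^{-3}\big(\Psi(Z_i,Z_{j'})-\Psi(Z_i,Z_j)\big)+\tO(\varepsilon d^{-3}).
\end{equation}

\emph{Step 3: taking the ratio.} Let $\mathsf p,\mathsf p'$ be the densities of $P_S,P_{S'}$ with respect to $Q$ on the $\sigma$-algebra of the measurements, which is contained in $\mathcal G$. Then $\mathsf p=1+\tO(d^{-1})$, and $\mathsf p'-\mathsf p$ has the expansion \eqref{eq:final}. Let $\Omega_1$ be the event on which the negligible parts of these two expansions are at most $d^{-4}$ in absolute value, and $|\mathsf p-1|,|\mathsf p'-\mathsf p|\le\frac14$. By Markov's inequality and the expansions, $(1+\mathsf p+\mathsf p')1_{\Omega_1^c}$ is negligible. Dividing by $\mathsf p$ on $\Omega_1$ proves the claim.
\end{proof}

From now on, put $\kappa=6$ when the data are the measurements \eqref{eq:meas}, and $\kappa=3$ when the whole trajectories are observed.

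\begin{cor}\label{cor:LAN}
Let $S,S'$ differ by a simple swap and let $N\le d^7$. Let $L_N$ be the likelihood ratio of $P_{S'}^{\otimes N}$ to $P_S^{\otimes N}$ for the data. With $P_S^{\otimes N}$-probability $1-o(1)$, $\log L_N$ equals a variable whose mean and variance are $O(Nd^{-\kappa})$.

If $\kappa=6$ and $N\cI/d^6\to\varrho^2$ with $0<\varrho<\infty$, then
\[
\log L_N=\varrho(\xi_{j'}-\xi_j)-\varrho^2+o_P(1).
\]
Here $\xi_j$ is the centred sum of $\Psi(Z_i,Z_j)$ over the series, divided by $\sqrt{N\cI}$. Any fixed number of the $\xi_j$ converge to independent standard normal variables.
\end{cor}

\begin{proof}
Let $\kappa=6$. With probability $1-o(1)$, all series lie in $\Omega_1$. There $\log L=(L-1)-\frac12(L-1)^2+O(|L-1|^3)$. The mean of $(L-1)1_{\Omega_1}$ is $P_{S'}(\Omega_1)-P_S(\Omega_1)=o(d^{-6})$. By Lemma~\ref{lma:transfer}, the variables $\Psi(Z_i,Z_j)$ for different $j$ have bounded moments and are asymptotically centred and uncorrelated, with variance $\cI$. Thus $1_{\Omega_1}\log L$ has mean $-(\cI+o(1))d^{-6}$. It also equals $d^{-3}(\Psi(Z_i,Z_{j'})-\Psi(Z_i,Z_j))+o(d^{-3})$ in $L^2$. Summation and Lyapunov's central limit theorem give the claims.

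For $\kappa=3$, the log-likelihood ratio of one series is $R'-R$, which is $\cO(d^{-3/2})$ under both laws. The same expansion applies with $\Omega_1=\{|R'-R|\le\frac14\}$.
\end{proof}

\section{Limits of network inference}\label{sec:main}

All arguments in this section use at most $d^7$ series. By Lemma~\ref{lma:indep}, we may treat them as independent given $S$.

\subsection{The optimal ROC curve}

Consider a ranking of the $n(n-1)$ possible links. Let $\mathrm{TPR}(\alpha)$ be the fraction of the true links that are among the top $\lfloor\alpha n(n-1)\rfloor$. True links form a vanishing fraction of all pairs. Hence the corresponding false positive rate is $\alpha+o_P(1)$, and $\mathrm{AUROC}=\int_0^1\mathrm{TPR}(\alpha)d\alpha+o_P(1)$. With $\widehat{\Cov}$ denoting the empirical covariance over the series, define the scores
\begin{equation}\label{eq:score}
s_{i,j}=-\frac{2\gamma}{\beta^2}\int_0^T\widehat{\Cov}\big(\ip{\phi(t),Z_i}^2,\ip{\psi(t),Z_j}^2\big)dt.
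\end{equation}
They can all be computed in $O(n^2N)$ operations.

\begin{thm}\label{thm:roc}
Suppose that Assumption~\ref{ass} holds and $N\cI/d^6\to\varrho^2$ with $0<\varrho<\infty$. Then every ranking computed from the measurements \eqref{eq:meas} satisfies, for each $\alpha\in(0,1)$,
\[
\limsup_{n\to\infty}\Ex\,\mathrm{TPR}(\alpha)\le\Phi\big(\Phi^{-1}(\alpha)+\varrho\big),\qquad
\limsup_{n\to\infty}\Ex\,\mathrm{AUROC}\le\Phi\big(\varrho/\sqrt2\big).
\]
Ranking by decreasing $s_{i,j}$ attains both limits.
\end{thm}

\begin{proof}
\emph{The bound.} Fix $M\ge2$. Choose distinct genes $i,j_1,\dots,j_M$ and an index $*\in\{1,\dots,M\}$ uniformly at random. Draw $S$ from its prior, reset $S_{i,j_q}$ to $1_{\{q=*\}}$ for each $q$, and generate the data. Let $\chi_q$ indicate that $j_q\to i$ is ranked among the top $\lfloor\alpha n(n-1)\rfloor$.

Resetting entries to zero changes $S$ with probability $O(d/n)$. If this resetting is omitted, then $S$ has its prior law conditioned on $S_{i,j_*}=1$. The number of links divided by $nd$ tends to one in $L^1$, so
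\[
\Ex\chi_*=\Ex\,\mathrm{TPR}(\alpha)+o(1),
\]
where the right side refers to the original model. With the same omission, $(S,i)$ has density $|S_i|/d$ with respect to the prior and a uniform gene. This density tends to one in $L^1$, and each of the other $j_q$ is conditionally uniform on all but two genes. Hence $\Ex\frac1M\sum_q\chi_q\le\alpha+\frac1M+o(1)$.

Let $\pi_q$ be the posterior probability that $*=q$, given the data, the chosen genes and all the other entries of $S$. For every $\lambda>0$,
\[
\Ex\chi_*=\Ex\sum_q\pi_q\chi_q\le\frac\lambda M\,\Ex\sum_q\chi_q+\Ex\sum_q\Big(\pi_q-\frac\lambda M\Big)_+.
\]
The last term equals $\Ex(1-\lambda/(M\pi_*))_+$. With probability $1-o(1)$, any two of the $M$ candidate networks differ by a simple swap. Since $1/\pi_*$ is the sum of their likelihood ratios to the true network, Corollary~\ref{cor:LAN} shows that $1/(M\pi_*)$ converges in law to
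\[
\frac1M\Big(1+\sum_{q=2}^Me^{\varrho(\xi_q-\xi_1)-\varrho^2}\Big),
\]
with independent standard normal $\xi_q$. Letting $n\to\infty$ and then $M\to\infty$ gives
\[
\limsup\Ex\,\mathrm{TPR}(\alpha)\le\lambda\alpha+\Ex\big(1-\lambda e^{-\varrho\xi_1-\varrho^2/2}\big)_+.
\]
Take $z=\Phi^{-1}(1-\alpha)$ and $\lambda=e^{\varrho z-\varrho^2/2}$. The expectation on the right is then $\Phi(\varrho-z)-\lambda\alpha$, which proves the first bound. Integration over $\alpha$ proves the second.

\emph{Attainment.} Fix a typical $S$ and a pair with $S_{j,i}=0$. By Proposition~\ref{prop:cov} and \eqref{eq:I}, the population value of \eqref{eq:score} is $(S_{i,j}\cI+o(1))d^{-3}$. Centring at the true means instead of the empirical ones changes the score by $O_P(1/N)$. Lemma~\ref{lma:transfer} and the central limit theorem show that $\sqrt{N/\cI}\,s_{i,j}$ converges to $\mathcal N(S_{i,j}\varrho,1)$. The convergence is uniform, and the scores of two disjoint such pairs are asymptotically independent.

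With probability $1-o(1)$, only a vanishing fraction of links, and of non-links, have their reverse link present. By Chebyshev's inequality, the empirical distribution of the normalised scores converges in probability to $\mathcal N(\varrho,1)$ among links, and to $\mathcal N(0,1)$ among all pairs. This gives the stated limits.
\end{proof}

\subsection{Exact recovery}

\begin{thm}\label{thm:exact}
Suppose that Assumption~\ref{ass} holds. Let $\kappa=6$ for the measurements \eqref{eq:meas} and $\kappa=3$ for whole trajectories. There are constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $N\le cd^\kappa\log n$, then $\mathbb P(\hat S=S)\to0$ for every estimator $\hat S$.
\item[(ii)] If $N\ge Cd^\kappa\log n$, then an estimator that thresholds one statistic for each ordered pair of genes satisfies $\mathbb P(\hat S=S)\to1$. This also holds conditionally on $S$, uniformly over typical networks.
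\end{enumerate}
\end{thm}

\begin{proof}
\emph{Part (i).} Choose $j$ uniformly from $S_1$, which is non-empty with probability $1-o(1)$. Reveal the network $S^-$ obtained by deleting $j\to1$. Given $S^-$, the gene $j$ is uniform on the genes other than $1$ that do not regulate $1$ in $S^-$. With probability $1-o(1)$ there are at least $n/2$ such candidates. Choose a candidate $j'$ independently and uniformly, and let $S'$ be $S^-$ with the link $j'\to1$ added. With probability $1-o(1)$, the networks $S$ and $S'$ differ by a simple swap.

For small $c$, Corollary~\ref{cor:LAN} and Chebyshev's inequality give $L_N\ge n^{-1/2}$ with probability $1-o(1)$. Now condition on $S^-$ and $j'$. On $\{L_N\ge n^{-1/2}\}$, the law of the data under $S$ is at most $\sqrt n$ times their law under $S'$. The events $\{\hat S=S\}$ for different $j$ are disjoint. Averaging over $j$ therefore bounds the probability of $\{\hat S=S,\ L_N\ge n^{-1/2}\}$ by $2/\sqrt n$.

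\emph{Part (ii), sampled data.} We use only $\lceil Cd^\kappa\log n\rceil$ series. In Proposition~\ref{prop:cov}, let $\theta$ and $\theta'$ be the last and first columns of $\Sigma^{1/2}$. Then $\ip{\theta,\phi}=e^{-a(T-t)}$, $\ip{\theta',\psi}=-\frac12e^{-at}$ and $\ip{\theta',\phi}=0$. The reverse link drops out, and
\begin{equation}\label{eq:simple}
\Cov(Y_{i,m}^2,Y_{j,0}^2)=-\frac{2\gamma Te^{-2aT}}{\beta^2d^3}\,S_{i,j}+o(d^{-3}).
\end{equation}
Declare a link if the empirical covariance is below $-\gamma Te^{-2aT}/(\beta^2d^3)$.

By Lemma~\ref{lma:transfer}, each measurement exceeds $\sqrt d$ in absolute value with probability at most $e^{-cd}$. Truncation at this level thus leaves all the data unchanged with probability $1-o(1)$, and changes moments by exponentially small amounts. The three empirical means that form the covariance then have summands bounded by $d^2$, with bounded variances. By Bernstein's inequality, for fixed $\eta\in(0,1)$ each deviates by more than $\eta d^{-3}$ with probability at most $2\exp(-c\eta^2Nd^{-6})$. Choose $\eta$ small and $C$ large, and take a union bound over the pairs.

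\emph{Part (ii), whole trajectories.} For the pair $(i,j)$, use the statistic
\[
U=\ell_i'(\bar K)[A],\qquad A=\bar K\cdot(\zeta_j-\Ex_\mu\zeta_j).
\]
The kernel $A$ has order one, so $U=\cO(d^{-3/2})$. We claim that
\begin{equation}\label{eq:U}
\Ex_{P_S}U=\frac{\gamma^2T}{2\beta d^3}\,S_{i,j}+O(\varepsilon d^{-3}).
\end{equation}
Apply Section~\ref{sec:cavity} with $\Gamma=\{i,j\}$. Up to $O(d^{-7/2})$, the left side equals
\[
\Ex_Q\Big[U\big(1+V_i+V_j+S_{i,j}\sigma_i[K_i^\circ\cdot\zeta_j]+S_{j,i}\sigma_j[K_j^\circ\cdot\zeta_i]\big)\Big].
\]
Given $\omega$, the increment $\delta x_j$ is centred Gaussian with variance $\rho+O(\rho^2)$. Thus $\Ex_Q[A\mid\omega]$ has order two, and $\Ex_Q[UV_i]=O(d^{-7/2})$. With $\bar G=(I+\bar K)^{-1}$, formula \eqref{eq:mean} gives
\[
\Ex_Q[U\mid\omega,x_j]=\tfrac12\tr\big((K_i^\circ-\bar K)\bar GA\bar G\big),\qquad \|K_i^\circ-\bar K\|_\HS=\cO(\varepsilon d^{-1/2}).
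\]
Hence $\Ex_Q[UV_j]=O(\varepsilon d^{-3})$. Averaging also over $x_j$ gives $\Ex_QU=O(\varepsilon d^{-3})$.

Next, $U=\sigma_i[A]+\cO(d^{-2})$ by \eqref{eq:der}. The orthogonality in Lemma~\ref{lma:mart} shows that the term with $S_{j,i}$ is $O(d^{-7/2})$. For the term with $S_{i,j}$, use the covariance formula following \eqref{eq:mean}, the bound $\|G-I\|=\cO(d^{-1/2})$, and \eqref{eq:Kbar}. Up to $O(\varepsilon d^{-3})$, its coefficient is
\[
\frac12\iint\bar K(s,t)^2\,\Ex_Q\big[(\zeta_j-\Ex_\mu\zeta_j)\zeta_j\big]=\iint\bar K(s,t)^2\big(\beta^2\rho^2+O(\rho^3)\big).
\]
Evaluating the integral proves \eqref{eq:U}.

Since $|A|\le\bar K$, both $\|A\|$ and $\|A\|_\HS^2$ are at most $C/d$. By \eqref{eq:chaos} and Lemma~\ref{lma:transfer}, $P_S(|U|>1)\le e^{-cd}$. After truncation at one, Bernstein's inequality with variance $O(d^{-3})$ bounds the probability of a deviation $\eta d^{-3}$ by $2\exp(-c\eta^2Nd^{-3})$. Threshold the empirical mean of $U$ at $\gamma^2T/(4\beta d^3)$ and take a union bound.
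\end{proof}

\section{Two problems that require exponentially many series}\label{sec:exp}

The polynomial bounds above do not come from estimating $g$, and they fail for the discretised model.

\begin{thm}\label{thm:exp}
Suppose that Assumption~\ref{ass} holds, and condition on a typical network $S$.
\begin{enumerate}
\item[(i)] Let $z\sim\mathcal N(0,I/(2a))$ be independent of everything else. Every predictor of $g_i(z)$ based on $z$, $S$ and the $N$ whole trajectories has mean squared error at least $\gamma-\gamma^2NT(1+2\beta/a)^{-d/4}$. The zero predictor has error $\gamma$.
\item[(ii)] Let the series instead be generated by the Euler scheme for \eqref{eq:sde} with step $\tau$, where $T/\tau$ is an integer and $\log n=o(d\tau)$. There is $c>0$ such that, if $N\le e^{cd\tau}$, the joint law of all the discrete trajectories is within $o(1)$ in total variation of a law that does not depend on $S$.
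\end{enumerate}
\end{thm}

\begin{proof}
(i) By Girsanov's theorem, the likelihood of $g_i$ is $\exp(\int g_i\,du_i-\frac12\int g_i^2dt)$, with integration over all series. The posterior is therefore Gaussian. With $k_z=k_i(z,x(\cdot))$ and $K_i$ acting on $L^2([0,T];\mathbb R^N)$, its variance at $z$ is
\[
\gamma-\ip{k_z,(I+K_i)^{-1}k_z}\ge\gamma-\|k_z\|_2^2.
\]
For every fixed $x$, we have $\Ex\,k_i(z,x)^2\le\gamma^2(1+2\beta/a)^{-|S_i|/2}$. Since $|S_i|\ge d/2$, the claim follows.

(ii) Let $\mathsf r_l$ collect the $M=NT/\tau$ residuals $X_l(t+\tau)-(1-a\tau)X_l(t)$ of gene $l$. Let $\mathsf K_l$ be the matrix of $k_l$ at the $M$ left endpoints. As in \cite[Section~3]{BINGO}, the joint density is the density of the initial states times
\[
\prod_{l=1}^n\mathcal N\big(\mathsf r_l;0,\tau(I+\tau\mathsf K_l)\big).
\]
Let $\mu_\tau$ be the law obtained by replacing each $\mathsf K_l$ with $\gamma I$. It does not depend on $S$, and under it the genes are independent and Gaussian. Each coordinate of the difference of two distinct states has variance at least $c\tau$. Every off-diagonal entry of $\mathsf K_l$ thus has mean at most $\gamma e^{-c_1d\tau}$, for some $c_1>0$. The log-likelihood ratio to $\mu_\tau$ is bounded in absolute value by
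\[
C\sum_l\|\mathsf K_l-\gamma I\|\,\big(M+|\mathsf r_l|^2/\tau\big).
\]
Under $\mu_\tau$, the two factors in each summand are independent, so the expectation is at most $CnM^3e^{-c_1d\tau}$. Since $1/\tau\le d\le n$ for large $n$, this tends to zero when $N\le e^{c_1d\tau/4}$.
\end{proof}

\section{Discussion}\label{sec:disc}

Under Assumption~\ref{ass}, Theorem~\ref{thm:roc} gives an asymptotic ceiling for BINGO and for any successor to it, and a fourth-moment score reaches that ceiling. Sampling at fixed times costs a factor of order $d^3$ in exact recovery, compared with continuous observation. Still, by \eqref{eq:simple}, two noisy time points per series suffice to find every link and its direction at the optimal order $d^6\log n$. Example~\ref{ex} has a consequence for experimental design. Without measurement noise, and with $\Delta$ small but fixed as $d\to\infty$, halving the sampling interval is worth about eight times as many series.

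Theorem~\ref{thm:exp}(ii) gives a statistical reason to prefer the continuous-time model. With polynomially many series in $n$, the Euler model with step $\tau\gg d^{-1}\log n$ carries asymptotically no information on the network. This statement concerns data generated by the Euler scheme. We have not analysed the posterior obtained by applying an Euler likelihood to continuous-time data.

The results are asymptotic in the in-degree and do not predict scores on benchmarks with only a few regulators per gene. We have also not matched the constants in Theorem~\ref{thm:exact}. Nonlinear self-regulation, hubs with very large out-degree, and unknown gene-specific hyperparameters remain to be treated.

\appendix
\section{Tail bounds for the drift}\label{app}

\begin{lma}
Let $S$ be regular. If $U$ is local and $\mu(|U|>s)\le Ce^{-c\sqrt s}$, then $\|U\|_{L^p(P_S)}\le C_pd^6$. Moreover, $e^W\in L^{1+\eta}(\mu)$ for some $\eta>0$, which may depend on $n$.
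\end{lma}

\begin{proof}
Put $g_*=\max_l\sup_{t\le T}|g_l(x(t))|$ and let $R\ge d$. Each $g_l$ depends on at most $2d$ coordinates. By Dudley's bound, the expected supremum of $|g_l|$ on the cube $\|x\|_\infty\le(T+2)R$ is at most $C\sqrt{d\log(dR)}\le R/2$. By Gaussian concentration and a union bound, outside an event of probability $e^{-cR^2}$ all $|g_l|$ are at most $R$ on this cube. The same probability bound holds for the event that one of the Ornstein--Uhlenbeck processes $x_l^0$, driven by $w_l$ from $x_l(0)$, exceeds $R$ in absolute value. Since
\[
x_l(t)=x_l^0(t)+\int_0^te^{-a(t-s)}g_l(x(s))ds,
\]
outside these events the trajectory stays in the cube. Hence $\mathbb P(g_*>R)\le e^{-cR^2}$.

Condition on $g$, and switch off the drifts $g_l$ when one of them first exceeds $R$ in absolute value. The argument in the first paragraph of the proof of Lemma~\ref{lma:transfer} then gives
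\[
P_S(|U|>s)\le e^{-cR^2}+e^{CdR^2}\mu(|U|>s)^{1/2}.
\]
For $s\ge Cd^6$, choose $R^2=c'\sqrt s/d$ with $c'$ small. The right side is at most $Ce^{-c\sqrt s/d}$, which proves the moment bound.

Finally, Jensen's inequality and Girsanov's theorem give
\[
\Ex_\mu e^{(1+\eta)W}\le\Ex\exp\Big(\eta\int_0^Tg(x)\cdot dw+\frac\eta2\int_0^T|g(x)|^2dt\Big)\le\Big(\Ex\,e^{(\eta+2\eta^2)nTg_*^2}\Big)^{1/2}.
\]
This is finite for small $\eta$.
\end{proof}

\end{document}
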